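# Minmax regret load balancing with heterogeneous workers: a constant-factor algorithm for the worst-case ratio and exact thresholds for absolute regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of tasks to heterogeneous workers with uncertain task times and no precedence constraints, that is, makespan minimization on unrelated machines. Task times lie in intervals, possibly with a budget on the number of deviations. For the relative criterion, and positive optimal cycle times, we approximate the best worst-case ratio to the hindsight optimum within a constant factor in polynomial time. For the absolute criterion, we compute an assignment whose cycle time in every scenario is at most $O(\varepsilon^{-2})$ times the optimum plus $2+\varepsilon$ times the minmax regret. With a budget, the second coefficient is $3+\varepsilon$. Unless P = NP, the values 2 and 3 cannot be lowered, whatever constant multiplies the optimum. With precedence constraints, constant guarantees are NP-hard to obtain, but for interval data we give guarantees that depend only on the number of workers, in polynomial time when that number is fixed.

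**Keywords:** Line balancing; Unrelated machines; Minmax regret; Relative regret; Approximation algorithms

## 1. Introduction

When the operators of a production line have different skills, the duration of a task depends on who performs it. This duration is rarely known when the work is distributed. A planner therefore wants one assignment that stays close to the best assignment in hindsight, where closeness is measured either by a difference (absolute regret) or by a quotient (relative regret).

Pereira (2018) introduced the absolute criterion for the assembly line worker assignment and balancing problem (ALWABP) with interval task times. That paper shows that a worst-case scenario needs to slow down only one worker, and that the midpoint scenario does not give a 2-approximation. It also proposes a heuristic in which a linear relaxation replaces the hindsight optimum. The heuristic still requires solving an NP-hard problem, and no guarantee is given for it. The paper names unrelated parallel machines as a further application and leaves the relative criterion open.

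We ask what can be guaranteed in polynomial time. For general precedence graphs, even the deterministic problem is inapproximable (Section 6). Our main subject is therefore the problem that remains when precedence constraints are removed and heterogeneity, incompatibilities and uncertainty are kept.

### 1.1. Related work

For linear objectives with interval costs, an optimal midpoint solution has at most twice the minimum absolute regret (Kasperski and Zieliński, 2006). Recent lower bounds for such problems appear in Kasperski and Zieliński (2026). Relative regret for linear objectives is studied by Averbakh (2005).

If the deterministic problem is NP-hard, a purely multiplicative guarantee on regret is also NP-hard, because instances without uncertainty have regret zero. Ganesh et al. (2020) therefore call a solution *$(\alpha,\beta)$-robust* if, in every scenario, it costs at most $\alpha$ times the optimum plus $\beta$ times the minmax regret. They obtain constant $\alpha$ and $\beta$ for the traveling salesman and Steiner tree problems by approximately separating a linear program. Klasing et al. (2026) extend the method to weighted $k$-set cover. We adopt this notion and the general plan of separating and rounding. Both papers concern linear objectives and absolute regret.

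Deterministic makespan minimization on unrelated machines has a 2-approximation, and factors below $3/2$ are NP-hard (Lenstra et al., 1990). Minmax regret versions of parallel machine makespan problems have been treated with exact and heuristic methods, see Józefczyk and Siepak (2013) and Gao et al. (2020).

Budgeted uncertainty (Bertsimas and Sim, 2003) was applied to heterogeneous lines by Moreira et al. (2015). For the worst-case makespan on unrelated machines under a budget, Bougeret et al. (2021) give a 3-approximation and exclude factors below 2. We use their device of discarding small deviations. Alghouass et al. (2026) balance the worst-case makespan against performance in one predicted scenario. The algorithms in these works do not aim at the best attainable regret.

### 1.2. Contributions of this work

Let $c^*(p)$ be the optimal cycle time in scenario $p$ and let $R^*$ be the minmax regret. When $c^*$ is positive, let $\rho^*$ be the smallest worst-case ratio to $c^*(p)$, so that $\rho^*-1$ is the minmax relative regret. Without precedence constraints we prove the following, for any number of workers and any $0<\varepsilon\le 1$.

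| | Intervals | Intervals with a budget |
|---|---|---|
| Worst-case ratio, in polynomial time (Theorem 1) | $10\rho^*+2$ | $12\rho^*+2$ |
| Cycle time, in polynomial time (Theorem 2) | $O(\varepsilon^{-2})c^*(p)+(2+\varepsilon)R^*$ | $O(\varepsilon^{-2})c^*(p)+(3+\varepsilon)R^*$ |
| $(\alpha,\beta)$-robustness is NP-hard for every constant $\alpha$ (Theorem 3) | $\beta<2$ | $\beta<3$ |

The infimum of the attainable regret coefficients is thus exactly 2 for intervals and exactly 3 for budgets, unless P = NP. To our knowledge, Theorem 1 is the first constant-factor result for the relative criterion in this problem. It does not follow from a guarantee for absolute regret, since $R^*$ may be caused by scenarios with long cycle times and then says little about scenarios with short ones.

The algorithms rest on one structural fact. In a robust assignment, the tasks of each worker split into two groups. The first has a small total time. The second may be very long, but taking any part of it away from the worker is proportionally expensive for the other workers.

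### 1.3. Paper outline

Section 2 defines the problem and Section 3 proves the structural fact. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 treats precedence constraints, and Section 7 concludes.

## 2. Problem description

We are given tasks $T$ and workers $W$. Each task $t$ has a nonempty set $W_t$ of compatible workers, and only compatible pairs are considered. Each pair has integer bounds $0\le p^-_{wt}\le p^+_{wt}$, and we put $d_{wt}=p^+_{wt}-p^-_{wt}$.

Given $\Gamma\in\{1,2,\dots\}\cup\{\infty\}$, a *scenario* is a real vector $p$ with $p^-\le p\le p^+$ in which at most $\Gamma$ entries exceed their lower bounds. The *interval model* is $\Gamma=\infty$. In the *budgeted model*, $\Gamma$ is finite and part of the input. We set
$$\chi=0\ \text{ in the interval model},\qquad \chi=1\ \text{ in the budgeted model}.$$

An *assignment* $x$ gives each task to a compatible worker. We write $x_w$ for the set of tasks of $w$, $x_{wt}$ for its indicator, and $p_w(A)=\sum_{t\in A}p_{wt}$. Define
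$$c(x,p)=\max_w p_w(x_w),\qquad c^*(p)=\min_x c(x,p),$$
$$R(x)=\max_p\,\big(c(x,p)-c^*(p)\big),\qquad \rho(x)=\max_p \frac{c(x,p)}{c^*(p)}.$$
The minima of $R$ and $\rho$ are $R^*$ and $\rho^*$. Statements about $\rho$ assume $c^*(p^-)>0$. The value $\rho^*$ is unbounded: one task with interval $[1,M]$ on each of two workers gives $\rho^*=M$.

For $a\ge1$ and $b\ge0$, we say that $x$ *meets the target* $(a,b)$ if
$$c(x,p)\le a\,c^*(p)+b\quad\text{for every scenario }p.$$
The two criteria correspond to the targets $(1,R^*)$ and $(\rho^*,0)$.

A *fractional assignment* is a vector $y\ge0$ with $\sum_{w\in W_t}y_{wt}=1$ for each $t$. We use the following known result.

**Lemma 1** (Shmoys and Tardos, 1993). *Let $r\ge0$ be task times, $g\ge0$ be costs, and $y$ be a fractional assignment. Suppose that $\sum_t r_{wt}y_{wt}\le C_1$ for all $w$, and that $r_{wt}\le C_2$ whenever $y_{wt}>0$. Then an assignment $y'$ with $c(y',r)\le C_1+C_2$ and $g\cdot y'\le g\cdot y$ can be found in polynomial time.*

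In Sections 3 and 4, $h$ is a fixed assignment computed by the 2-approximation of Lenstra et al. (1990) for the times $p^-$. Thus
$$H:=c(h,p^-)\le 2c^*(p)\quad\text{for every scenario }p. \tag{1}$$

## 3. The structure of robust assignments

### 3.1. Worst-case loads

Let $L_w(A)=\max_p p_w(A)$. This is $p^-_w(A)$ plus the $\Gamma$ largest deviations $d_{wt}$ with $t\in A$, or all of them if there are fewer. The next lemma uses the one-worker scenarios of Pereira (2018).

**Lemma 2.** *If $x$ meets the target $(a,b)$, then for every assignment $y$ and worker $w$,*
$$L_w(x_w\setminus y_w)\le a\,c(y,p^-)+b .$$

**Proof.** Choose a scenario $p$ that attains $L_w(x_w\setminus y_w)$ and differs from $p^-$ only on pairs $(w,t)$ with $t\in x_w\setminus y_w$. Since $y$ uses none of these pairs, $c^*(p)\le c(y,p)=c(y,p^-)$. Also $c(x,p)\ge L_w(x_w\setminus y_w)$. □

To replace $L_w$ by an additive function, define for $D\ge0$
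$$q^D_{wt}=\begin{cases}p^+_{wt}&\text{if } d_{wt}>D/\Gamma,\\ p^-_{wt}&\text{otherwise.}\end{cases}$$
These times are nonincreasing in $D$. In the interval model $D/\Gamma=0$, so $q^D=p^+$. The following observation is essentially that of Bougeret et al. (2021).

**Lemma 3.** *(i) If $L_w(A)\le D$, then $q^D_w(A)\le L_w(A)$. (ii) For all $A$ and $D$, $L_w(A)\le q^D_w(A)+\chi D$.*

**Proof.** Both claims are immediate for $\Gamma=\infty$, so let $\Gamma$ be finite. If $L_w(A)\le D$, fewer than $\Gamma$ tasks of $A$ have $d_{wt}>D/\Gamma$. One scenario can raise all of them, which gives (i). For (ii), a scenario raises at most $\Gamma$ of the other tasks, each by at most $D/\Gamma$. □

### 3.2. Sheltered and exposed tasks

A *$(\kappa,B)$-split* of an assignment $x$ is a family of sets $S_w\subseteq x_w\cap h_w$ such that, for every $w$,
$$q^B_w(x_w\setminus S_w)\le B, \tag{2}$$
$$q^{\max\{B,D\}}_w(S_w\setminus y_w)\le D\quad\text{for all assignments } y \text{ and all } D\ge\kappa\,c(y,p^-). \tag{3}$$
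We call the tasks of $S_w$ *sheltered* and the others *exposed*. Unlike the bound in Lemma 2, the bound in (3) has no additive term. Rounding losses on sheltered tasks will therefore affect only the coefficient of $c^*(p)$.

**Lemma 4.** *Let $x$ meet the target $(a,b)$.*

*(i) If $b=0$, then $x$ has an $(a,aH)$-split.*

*(ii) For every $\eta>0$, $x$ has a $(\kappa,B)$-split with $\kappa=a(1+2/\eta)$ and $B=(1+\eta)(aH+b)$.*

**Proof.** For (i), take $S_w=x_w\cap h_w$. Lemma 2 gives $L_w(x_w\setminus S_w)\le aH$ and $L_w(S_w\setminus y_w)\le a\,c(y,p^-)$. Lemma 3(i) then yields (2) and (3).

For (ii), fix $w$ and put $b'=aH+b$ and $\lambda=\eta b'/(2a)$. Then
$$b'=(\kappa-a)\lambda,\qquad B=2a\lambda+b'. \tag{4}$$
For $A\subseteq x_w\cap h_w$, let $\mu(A)$ be the smallest cycle time under $p^-$ with which the tasks of $A$ alone can be assigned to workers other than $w$. Set $\mu(A)=\infty$ if this is impossible. The function $\mu$ is subadditive and $\mu(\emptyset)=0$.

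If $\mu(A)$ is finite, modify $h$ by reassigning $A$ in this way. The result has cycle time at most $H+\mu(A)$ under $p^-$, so Lemma 2 gives
$$L_w\big((x_w\setminus h_w)\cup A\big)\le a\,\mu(A)+b'. \tag{5}$$

Choose an inclusion-maximal set $A\subseteq x_w\cap h_w$ such that
$$\mu(A)\le\lambda\quad\text{and}\quad q^B_w(A)\ge\kappa\,\mu(A). \tag{6}$$
Such a set exists because the empty set satisfies (6). Let $S_w=(x_w\cap h_w)\setminus A$. By (4) and (5), $L_w(x_w\setminus S_w)\le B$, and Lemma 3(i) gives (2).

To prove (3), take $y$ and $D\ge\kappa\,c(y,p^-)$, and let $A'=S_w\setminus y_w$. We may assume $A'\ne\emptyset$. The assignment $y$ places $A'$ on other workers, so $\kappa\mu(A')\le D$. There are two cases.

1. Suppose $\mu(A')>\lambda$. By (4) and (5), $L_w(A')\le a\mu(A')+b'\le\kappa\mu(A')\le D$. Lemma 3(i) gives (3).

2. Suppose $\mu(A')\le\lambda$. It suffices to show $q^B_w(A')\le\kappa\mu(A')$, so assume the opposite. We have $\mu(A\cup A')\le2\lambda$, and hence $L_w(A\cup A')\le B$ by (4) and (5). Subadditivity, the disjointness of $A$ and $A'$, Lemma 3(i) and (5) give
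$$\kappa\,\mu(A\cup A')\le q^B_w(A\cup A')\le L_w(A\cup A')\le a\,\mu(A\cup A')+b'.$$
By (4), $\mu(A\cup A')\le\lambda$. So $A\cup A'$ satisfies (6), contradicting the maximality of $A$. □

## 4. Solution method

### 4.1. A linear relaxation of the split

As in the heuristic of Pereira (2018), we let the alternative assignment be fractional. For $C\ge0$, let $Q(C)$ be the set of fractional assignments $y$ such that $\sum_t p^-_{wt}y_{wt}\le C$ for all $w$, and $y_{wt}=0$ whenever $p^-_{wt}>C$.

Fix rational $\kappa>0$ and $B\ge0$, and let $U$ be the sum of all upper bounds. The sets
$$\{(w,t):p^-_{wt}\le C\}\quad\text{and}\quad\{(w,t):d_{wt}>\max\{B,2\kappa C\}/\Gamma\}$$
are monotone in $C$. The integers $0,\dots,U$ therefore fall into at most $2|W||T|+1$ ranges on which both sets are constant. They remain constant on the closed real interval spanned by each range. Let $\mathcal C$ be the union of these intervals.

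The variable $s_t$ indicates that $t$ is sheltered, and $z_{wt}$ that it is exposed and assigned to $w$. The system $\mathrm{LP}(\kappa,B)$ consists of $s,z\ge0$ and
$$s_t+\sum_{w\in W_t}z_{wt}=1\qquad\forall t\in T, \tag{7}$$
$$\sum_t q^B_{wt}z_{wt}\le B\quad\forall w\in W,\qquad z_{wt}=0\ \text{ if } q^B_{wt}>B, \tag{8}$$
$$\sum_{t\in h_w}q^{\max\{B,2\kappa C\}}_{wt}\,s_t\,(1-y_{wt})\le2\kappa C\qquad\forall w\in W,\ C\in\mathcal C,\ y\in Q(C). \tag{9}$$

**Lemma 5.** *In polynomial time one can find a solution of $\mathrm{LP}(\kappa,B)$ or show that there is none. If some assignment has a $(\kappa,B)$-split, the system is feasible.*

**Proof.** Fix $s$, a worker $w$ and one interval of $\mathcal C$. The corresponding pairs $(y,C)$ form an explicitly given polytope, on which both sides of (9) are affine. Thus (9) need only hold at the vertices of these polytopes, and a violated constraint can be found by polynomially many linear programs. The ellipsoid method (Grötschel et al., 1988) gives the first claim.

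Given a split of $x$, let $s$ be the indicator of $\bigcup_w S_w$, and let $z$ assign the other tasks as $x$ does. Then (7) holds, and (8) follows from (2).

For (9), fix $w$, $C$ and $y\in Q(C)$. Give cost $q^{\max\{B,2\kappa C\}}_{wt}$ to the pairs $(w,t)$ with $t\in S_w$, and cost zero to all other pairs. Lemma 1 yields an assignment $y'$ with $c(y',p^-)\le2C$ and no greater cost than $y$. The left side of (9) is therefore at most $q^{\max\{B,2\kappa C\}}_w(S_w\setminus y'_w)$. By (3) with $D=2\kappa C$, this is at most $2\kappa C$. □

### 4.2. Rounding

We first filter the solution, in the manner of Lin and Vitter (1992), and then apply Lemma 1.

**Lemma 6.** *Given a solution of $\mathrm{LP}(\kappa,B)$ and a rational $\theta\in(0,1)$, one can find in polynomial time an assignment $x$ such that, for every scenario $p$,*
$$c(x,p)\le\Big(1+\frac{2\kappa}{\theta}\Big)c^*(p)+\Big(1+\frac1{1-\theta}\Big)B+\chi\max\{B,2\kappa c^*(p)\}. \tag{10}$$

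**Proof.** Let $K=\{t:s_t\ge\theta\}$, and assign the tasks of $K$ as $h$ does. The values $z_{wt}/(1-s_t)$ form a fractional assignment of $T\setminus K$. Under the times $q^B$, its loads are at most $B/(1-\theta)$ and each pair it uses takes at most $B$. Lemma 1 assigns $T\setminus K$ so that
$$q^B_w(x_w\setminus K)\le\Big(1+\frac1{1-\theta}\Big)B\qquad\forall w. \tag{11}$$

Fix a scenario $p$ and an assignment $y$ that is optimal for it. Put $C=c(y,p^-)$ and $D=\max\{B,2\kappa C\}$. Then $C\le c^*(p)$ and $y\in Q(C)$. Moreover $C\in\mathcal C$, because $C$ is an integer between $0$ and $U$. Since $x_w\cap K\subseteq h_w$, constraint (9) implies
$$q^D_w\big((x_w\cap K)\setminus y_w\big)\le 2\kappa C/\theta. \tag{12}$$
By Lemma 3(ii) and $q^D\le q^B$,
$$p_w(x_w)\le p_w(y_w)+L_w(x_w\setminus y_w)\le c^*(p)+q^D_w\big((x_w\cap K)\setminus y_w\big)+q^B_w(x_w\setminus K)+\chi D.$$
Substituting (11) and (12) proves (10). □

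### 4.3. Relative and absolute regret

**Theorem 1.** *Without precedence constraints, and if $c^*(p^-)>0$, an assignment $x$ with*
$$\rho(x)\le(10+2\chi)\rho^*+2$$
*can be computed in deterministic polynomial time.*

**Proof.** By Lemmas 4(i) and 5, $\mathrm{LP}(a,aH)$ is feasible for every $a\ge\rho^*$, and in particular for $a=U$. Bisect over the multiples of $1/12$, starting from the markers $11/12$ and $U$. A feasible trial replaces the upper marker, and an infeasible trial replaces the lower one.

The lower marker always stays below $\rho^*$, so no monotonicity of feasibility is needed. We end with a feasible value $a<\rho^*+1/12$.

Apply Lemma 6 with $\theta=1/2$. By (1), $B=aH\le2a\,c^*(p)$, so (10) gives
$$c(x,p)\le(1+4a+6a+2\chi a)\,c^*(p).$$
The bound on $a$ completes the proof. □

**Theorem 2.** *Consider instances without precedence constraints, and let $0<\varepsilon\le1$ be rational.*

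*(i) Given a rational target $(a,b)$, one can in deterministic polynomial time either conclude correctly that no assignment meets it, or find an assignment that meets the target $\big(163a/\varepsilon^2,\ (2+\chi+\varepsilon)b\big)$.*

*(ii) One can compute in deterministic polynomial time an assignment $x$ with*
$$c(x,p)\le\frac{163}{\varepsilon^2}\,c^*(p)+(2+\chi+\varepsilon)R^*\quad\text{for every scenario }p.$$

**Proof.** For (i), put $\eta=\varepsilon/5$ and take $\kappa$ and $B$ from Lemma 4(ii). If $\mathrm{LP}(\kappa,B)$ is infeasible, no assignment meets the target. Otherwise apply Lemma 6 with $\theta=\eta/(1+\eta)$, and bound the maximum in (10) by a sum:
$$c(x,p)\le\big(1+2\kappa(2+1/\eta)\big)c^*(p)+(2+\chi+\eta)(1+\eta)(aH+b).$$
Here $(2+\chi+\eta)(1+\eta)\le2+\chi+\varepsilon\le4$, and
$$2\kappa(2+1/\eta)=2a(1+10/\varepsilon)(2+5/\varepsilon)\le154a/\varepsilon^2.$$
By (1), the total coefficient of $c^*(p)$ is at most $1+154a/\varepsilon^2+8a\le163a/\varepsilon^2$.

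For (ii), we first show that $R^*$ is an integer. For fixed $x$, $y$ and $w$, the difference $p_w(x_w)-c(y,p)$ is nondecreasing in $p_{wt}$ for $t\in x_w$, and nonincreasing in every other entry. In any scenario, we may therefore raise the deviating entries of the first kind to their upper bounds and reset all others to their lower bounds. This respects the budget, so $R(x)$ is attained at an integral scenario.

Now run (i) with $a=1$, bisecting over integers $b$ from the markers $-1$ and $U$. A trial can fail only if $b<R^*$. We therefore end with a successful trial that has $b\le R^*$. □

## 5. Optimality of the regret coefficients

We use two known hardness results.

*Label Cover* (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with $N$ edges, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,v')$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma_v)=\sigma_{v'}$. For each $\zeta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish yes-instances, where some labeling satisfies all edges, from no-instances, where no labeling satisfies more than $\zeta N$ edges.

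*Hypergraph Vertex Cover* (Dinur et al., 2005). Fix $k\ge4$. Given a $k$-uniform hypergraph and an integer $\tau\ge 1$, it is NP-hard to distinguish yes-instances, which have a vertex cover of size at most $\tau$, from no-instances, in which every cover has size greater than $(k-2)\tau$.

The constructions use rational times, which can be scaled to integers.

### 5.1. An interval construction

Let $\delta\le1/10$ be the reciprocal of a positive integer, and take a Label Cover instance with $\zeta=\delta^5$. After removing isolated vertices and replicating all edges equally, we may assume that $\delta^2\deg(v)$ is a positive integer for every $v$.

The instance $G$ has two workers $w_0$ and $w_1$, a *label worker* $(v,\ell)$ for each vertex $v$ and label $\ell$, and $|\Sigma|-1$ *slot workers* for each edge. Each edge $e=(v,v')$ contributes a *filler task* $f_e$ and a task $(e,\ell)$ for every $\ell\in\Sigma$. There are thus $n_G=(|\Sigma|+1)N$ tasks. The compatible pairs are as follows.

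| Task | Worker | Interval |
|---|---|---|
| every task | $w_0$ | $[0,\ 1/N]$ |
| $f_e$ | $w_1$ | $[0,\ 2]$ |
| $(e,\ell)$ | each slot worker of $e$ | $[1,\ 1]$ |
| $(e,\ell)$ | $(v,\ell)$ | $[1/(\delta\deg v),\ 2]$ |
| $(e,\ell)$ | $(v',\pi_e(\ell))$ | $[1/(\delta\deg v'),\ 2]$ |

**Lemma 7.** *In the interval model, $G$ has the following properties.*

*(i) For a yes-instance, there is an assignment $x^G$ with $c(x^G,p^+)\le2$ and $R(x^G)\le1+2\delta$.*

*(ii) For a no-instance, let $x$ assign all but at most $\delta N$ tasks. In polynomial time one can find a worker $w$, a scenario $p$ that deviates only at $w$, and a complete assignment $y$ such that $p_w(x_w)\ge2-4\delta$ and $c(y,p)\le\delta$.*

**Proof.** (i) Let $\sigma$ satisfy all edges. Give $w_0$ all fillers and, for each edge $e=(v,v')$, the task $(e,\sigma_v)$. Put the other tasks on distinct slot workers. The load of $w_0$ never exceeds 2, and all other loads are at most 1.

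If $c^*(p)\ge1$, the regret in scenario $p$ is at most 1. Otherwise an optimal assignment $y$ uses no slot worker, and it gives fewer than $\delta\deg(v)$ tasks to each worker $(v,\sigma_v)$. Only these label workers can take the non-filler tasks of $x^G_{w_0}$. Since the degrees sum to $2N$, $y$ removes at most $2\delta N$ such tasks from $w_0$, and their total time on $w_0$ is at most $2\delta$. The fillers take at most 1 in total. Hence the load of $w_0$ in $x^G$ is at most $c^*(p)+1+2\delta$.

(ii) If $x$ uses $w_1$ or a label worker, raise one such pair to 2 and let $y$ put everything on $w_0$. If a slot worker has two tasks, use $p=p^-$ and the same $y$.

Otherwise, consider the at least $(1-\delta)N$ edges whose tasks are all assigned. For each of them, $w_0$ holds $f_e$ and at least one task $(e,\ell)$. Select one such task per edge.

Scan the selected tasks and place each on one of its two label workers if possible, allowing $(v,\ell)$ at most $\delta^2\deg(v)$ tasks. Call a label worker *full* if it ends at this limit. At most $\deg(v)$ selected tasks come from edges at $v$, so $v$ has at most $\delta^{-2}$ full workers.

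Both label workers of an unplaced task are full. Label each vertex independently and uniformly among the labels of its full workers, and arbitrarily if there are none. The edge of each unplaced task is then satisfied with probability at least $\delta^4$. In a no-instance there are consequently at most $\zeta N/\delta^4=\delta N$ unplaced tasks.

So at least $(1-2\delta)N$ tasks are placed. Let $p$ raise these tasks and the fillers of their edges to $1/N$ on $w_0$. Then $p_{w_0}(x_{w_0})\ge2-4\delta$. Let $y$ send the placed tasks to their label workers, the fillers to $w_1$, and all other tasks to $w_0$. Label workers have load at most $\delta$, and all other loads are zero. □

### 5.2. A budgeted construction

Set $k=2+2(|\Sigma|+1)/\delta$, and take a $k$-uniform hypergraph with parameter $\tau$. The instance $G'$ has budget $\Gamma=n_G/\delta$ and is built as follows.

- For each vertex of the hypergraph, take a disjoint copy of $G$.
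- Add $\tau n_G$ *spare workers*. Each can perform any task of any copy in time $[1,1]$.
- For each hyperedge, and each way of choosing one worker from each of its $k$ copies, add $k\Gamma$ *small tasks*. They are compatible only with the $k$ chosen workers, with interval $[0,1/\Gamma]$.

Since $k$ is constant, $G'$ has polynomial size.

**Lemma 8.** *(i) If both source instances are yes-instances, then $R^*\le1+2\delta$ in $G'$.*

*(ii) If both are no-instances, then for any assignment $x$ of $G'$ one can find in polynomial time a scenario $p$ and an assignment $y$ with $c(x,p)\ge3-5\delta$ and $c(y,p)\le\delta$.*

**Proof.** (i) Fix a vertex cover of size at most $\tau$. Send the tasks of its copies to distinct spare workers, and give each small task to a compatible worker in one of these copies. Such a worker holds only small tasks, so the budget limits its load to 1. Use $x^G$ in every other copy.

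All loads are at most 2, which settles the scenarios with $c^*(p)\ge1$. If $c^*(p)<1$, an optimal assignment uses no spare worker. It then restricts to an assignment of each copy with cycle time at most $c^*(p)$, and Lemma 7(i) applies.

(ii) Note that $p^-$ admits an explicit assignment with cycle time zero. If a spare worker has three tasks, use this assignment and $p=p^-$. Otherwise, the spare workers hold at most $2\tau n_G$ tasks.

Call a copy *saturated* if each of its workers holds at least $\Gamma$ small tasks. The saturated copies form a vertex cover. Indeed, in an uncovered hyperedge we could choose from each copy a worker with fewer than $\Gamma$ small tasks, yet these $k$ workers must share $k\Gamma$ of them.

There are thus more than $(k-2)\tau$ saturated copies. One of them sends at most $2n_G/(k-2)=\delta N$ tasks to spare workers. Apply Lemma 7(ii) to this copy. It gives a worker $w$ with load at least $2-4\delta$, in a scenario with at most $n_G$ deviations. In addition, raise $\Gamma-n_G$ small tasks held by $w$ to their upper bounds on $w$. This respects the budget and adds $1-\delta$ to the load.

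Let $y$ follow Lemma 7(ii) on this copy, put the tasks of each other copy on its own $w_0$, and give each small task to a compatible worker other than $w$. Then $c(y,p)\le\delta$. □

### 5.3. The thresholds

**Theorem 3.** *Fix constants $\alpha\ge1$ and $0\le\beta<2+\chi$. Unless P = NP, no polynomial-time algorithm for instances without precedence constraints guarantees*
$$c(x,p)\le\alpha\,c^*(p)+\beta R^*\quad\text{for every scenario }p,$$
*and none guarantees $\rho(x)\le\beta\rho^*$.*

**Proof.** Reduce a given SAT formula to both source problems. Build $G$ for the interval model and $G'$ for the budgeted model. Add one worker with a private task of time $[\delta,\delta]$, so that $c^*(p)\ge\delta$ in every scenario.

Run the supposed algorithm to obtain $x$. Then run the procedure of Lemma 7(ii) or 8(ii), and check whether it produces $p$ and $y$ with
$$c(x,p)\ge2+\chi-5\delta,\qquad c(y,p)\le\delta. \tag{13}$$
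If the formula is unsatisfiable, it does.

If the formula is satisfiable, then $R^*\le1+2\delta$ and $\rho^*\le1+R^*/\delta\le(1+3\delta)/\delta$. In a scenario with $c^*(p)\le\delta$, the first guarantee bounds $c(x,p)$ by $\alpha\delta+\beta(1+2\delta)$, and the second bounds it by $\beta(1+3\delta)$. For a sufficiently small constant $\delta$, either bound excludes (13). Checking (13) would therefore decide SAT. □

## 6. Lines with precedence constraints

In the ALWABP, a solution also orders the $m=|W|$ workers along the line. For each precedence arc $(t,t')$, the worker of $t$ must not come after the worker of $t'$. In this section, $c^*$, $R^*$ and $\rho^*$ refer to such solutions, and we assume that one exists. The following elementary observation explains why Theorems 1 and 2 exclude precedence constraints.

**Lemma 9.** *Unless P = NP, the ALWABP has no polynomial-time $(\alpha,\beta)$-robust algorithm with constant $\alpha$, and no polynomial-time constant-factor approximation of $\rho^*$, even without uncertainty.*

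**Proof.** Satisfiability remains NP-complete when each clause has only positive or only negative literals (Garey and Johnson, 1979). Create a worker $w_0$ and one worker per variable. A task $t_0$ takes time 1 on $w_0$. Each clause is a task that takes time 1 on the workers of its variables. All other times equal $M$. Positive clauses precede $t_0$, and negative clauses follow it.

Interpret a variable as true when its worker stands before $w_0$. Some solution avoids all times $M$ exactly when the formula is satisfiable. The optimum is then at most $|T|$, and otherwise it is at least $M$. Since $R^*=0$ and $\rho^*=1$, a large $M$ proves both claims. □

For few workers, a simpler relaxation gives a guarantee that does not depend on the number of tasks or the width of the intervals.

**Theorem 4.** *For the ALWABP in the interval model, an $(m^2+1,\,m)$-robust solution can be computed in time $(m!)^2$ times a polynomial. If $c^*(p^-)>0$, a solution $x$ with $\rho(x)\le m^2\rho^*+2$ can be computed within the same time bound.*

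**Proof.** Fix an order of the workers. For a fractional assignment $z$, let $F_{it}$ be the fraction of $t$ given to the first $i$ workers. Impose $F_{it}\ge F_{it'}$ for all $i$ and all arcs $(t,t')$. In the variables $F$, this polytope is described by difference constraints and integer bounds. Its vertices are therefore the feasible assignments for the given order.

For a target $(a,b)$, add the constraints
$$\sum_t p^+_{wt}z_{wt}(1-y_{wt})\le a\sum_{v,t}p^-_{vt}y_{vt}+b \tag{14}$$
for all workers $w$ and all feasible solutions $y$, with any order. They can be separated by $m\cdot m!$ linear programs. The proof of Lemma 2 is unaffected by precedence constraints, so a solution that meets the target satisfies (14). By trying all orders, we either find a feasible $z$ or show that the target cannot be met.

Given $z$, assign $t$ to the first position $i\ge1$ with $F_{it}\ge i/m$. This rule respects the arcs. The chosen worker has $z_{wt}\ge1/m$, so the resulting solution satisfies $x\le mz$. If $y$ is optimal for $p$, then (14) gives
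$$p_w(x_w)\le c^*(p)+p^+_w(x_w\setminus y_w)\le c^*(p)+m\big(a\,m\,c^*(p)+b\big).$$
Hence $x$ meets the target $(m^2a+1,\,mb)$. Bisection as in Section 4.3 completes the proof, using integers $b$ with $a=1$, or multiples $a$ of $1/m^2$ with $b=0$. □

## 7. Conclusions

Although the midpoint scenario fails for heterogeneous workers, regret can be controlled in polynomial time when there are no precedence constraints. One relaxation covers absolute and relative regret, with or without a budget. It approximates the best worst-case ratio within a constant factor. Unless P = NP, it also approaches the best possible coefficient of the absolute regret, which is 2 for intervals and 3 for budgets.

Several questions remain open.

- We do not know whether the coefficients 2 and 3 themselves can be attained with a constant multiple of the optimum. The multiple $163/\varepsilon^2$ has not been optimized.
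- For the relative criterion, a gap remains between the lower bounds 2 and 3 and the leading constants 10 and 12.
- The results are worst-case guarantees, and the methods have not been tested computationally.

## References

Alghouass, Y., Balkanski, E., Goyal, V., Megow, N., 2026. A consistency–robustness framework for robust optimization: integrating predictions into robust scheduling. arXiv:2608.00848.

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. J. ACM 45, 501–555.

Averbakh, I., 2005. Computing and minimizing the relative regret in combinatorial optimization with interval data. Discrete Optim. 2, 273–287.

Bertsimas, D., Sim, M., 2003. Robust discrete optimization and network flows. Math. Program. 98, 49–71.

Bougeret, M., Jansen, K., Poss, M., Rohwedder, L., 2021. Approximation results for makespan minimization with budgeted uncertainty. Theory Comput. Syst. 65. arXiv:1905.08592.

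Dinur, I., Guruswami, V., Khot, S., Regev, O., 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. 34, 1129–1146.

Ganesh, A., Maggs, B.M., Panigrahi, D., 2020. Robust algorithms for TSP and Steiner tree. Proc. ICALP. arXiv:2005.08137.

Gao, C., Wang, W., Shi, L., 2020. Robust optimization on unrelated parallel machine scheduling with setup times. arXiv:2010.11839.

Garey, M., Johnson, D., 1979. Computers and Intractability. W.H. Freeman.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

Józefczyk, J., Siepak, M., 2013. Scatter Search based algorithms for min-max regret task scheduling problems with interval uncertainty. Control Cybern. 42, 667–698.

Kasperski, A., Zieliński, P., 2006. An approximation algorithm for interval data minmax regret combinatorial optimization problems. Inf. Process. Lett. 97, 177–180.

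Kasperski, A., Zieliński, P., 2026. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935.

Klasing, R., Mömke, T., Naquin, É., 2026. A reusable framework for robust approximation algorithms in the interval uncertainty model. arXiv:2609.11621.

Lenstra, J.K., Shmoys, D.B., Tardos, É., 1990. Approximation algorithms for scheduling unrelated parallel machines. Math. Program. 46, 259–271.

Lin, J.-H., Vitter, J.S., 1992. ε-approximations with minimum packing constraint violation. Proc. STOC, 771–782.

Moreira, M., Cordeau, J.-F., Costa, A., Laporte, G., 2015. Robust assembly line balancing with heterogeneous workers. Comput. Ind. Eng. 88, 254–263.

Pereira, J., 2018. The robust (minmax regret) assembly line worker assignment and balancing problem. Comput. Oper. Res. 93, 27–40.

Raz, R., 1998. A parallel repetition theorem. SIAM J. Comput. 27, 763–803.

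Shmoys, D.B., Tardos, É., 1993. An approximation algorithm for the generalized assignment problem. Math. Program. 62, 461–474.
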